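# Confident Guessing Curves from a Single Prefix: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender who knows an attacker's password model would like to bound the fraction of users compromised by the first $B$ guesses without listing those guesses. Liu, Blocki and Bai [1] obtained such bounds by sampling. Their proof builds confidence intervals for $\ell$ guessing numbers, makes the intervals hold together, and converts them into bounds on the guessing curve. We give a direct proof that skips these three stages. It examines the fixed set of the first $B$ guesses, whose size is known in advance. The only probabilistic tool we assume is Markov's inequality. The proof applies to the original estimators and removes the factor $\ell$ from their failure probability.**

***Index Terms*—Guessing Curves, Importance Sampling, Concentration Inequalities**

## 1. Introduction

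Suppose that a defender must choose a lockout limit or a hashing cost. Either choice fixes a guessing budget $B$. The defender then needs to know $\lambda_{M,B}$, the probability that a user's password is among the first $B$ guesses of a cracking model $M$. Offline budgets are too large for enumeration, so the answer has to come from a sample of the model and a dataset $D$ of user passwords.

The main result of Confident Monte Carlo [1, Theorem 6] gives high confidence upper and lower bounds on $\lambda_{M,B}$ from these two inputs. A companion result [1, Theorem 7] adds a second upper bound based on medians. The proof of Theorem 6 imports the inequalities of Hoeffding and McDiarmid and passes through six intermediate statements (Lemmas 1, 4, 5 and Theorems 3, 4, 12). It treats each of $\ell$ probability thresholds as a separate opportunity for error.

We observe that these errors have a common cause. If any threshold yields a wrong upper bound, the sample has overcounted the first $B$ guesses. If any threshold yields a wrong lower bound, the sample has undercounted the first $B+1$ guesses. Each bound therefore depends on one fixed set.

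### 1.1. Contributions

First, we prove Theorems 6 and 7 of [1] directly from one lemma (Theorem 2 below). The argument, in Appendix B, needs no confidence intervals for guessing numbers, no conversion framework, no union bound over thresholds and no bounded differences inequality. The lemma is proved from scratch in Appendix A, by a variant of the usual proof of Hoeffding's inequality with one extra convexity step. A reader who wants only the original constants can skip Appendix A and use the classical inequality.

Second, the shorter argument proves more. The factor $\ell$ becomes $1$, and the thresholds may be infinite in number or chosen after seeing the data.

Finally, we recover the other confidence bounds of [1] in a few lines each. For these we claim only brevity. In particular, the abstract statement covering all budgets at once [1, Theorem 4] keeps its union bound, and we show that it must.

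### 1.2. Related Work

**Password Strength Estimation.** The sampling estimator is due to Dell'Amico and Filippone [2], and Stanek [3] studied its precision and speed. All the confidence bounds analyzed here, including the use of Markov's inequality with medians, come from [1]. We know of no other proof of their validity.

**Concentration Inequalities.** Lemma 1 extends Hoeffding's inequality [4] and reuses his chord and Taylor estimates. The idea that one parameter $c$ can serve every threshold is taken from Reeve's proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [5]. Reeve uses a reverse martingale and finds the parameter by a saddle point argument. Here no martingale is needed and $c$ is explicit. The product to which we apply Markov's inequality is a standard test statistic for nonnegative means [6]. Ming et al. [7] show that its parameter may even be optimized on the data. That deeper theorem, with Pinsker's inequality, also implies Lemma 1. Our proofs do not rely on any of these results.

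## 2. Background

**Guessing Model.** The model $M$ gives each password $z$ a probability $p(z)$. The attacker lists the passwords of positive probability in nonincreasing order of $p$, with ties broken in a fixed way. Let $G(z)$ be the position of $z$, or $\infty$ if $z$ is not listed. A *prefix* is a finite initial segment of the list, viewed as a set. Any two prefixes are nested. For $B\ge0$ and $0<q\le1$ we use the prefixes

$$T_B=\{z:G(z)\le B\},\qquad H^{\tt IN}_q=\{z:p(z)\ge q\},\qquad H^{\tt EX}_q=\{z:p(z)>q\}.$$

**Monte Carlo Estimation.** For a prefix $A$, let $w_A(z)=1/p(z)$ if $z\in A$ and $w_A(z)=0$ otherwise. Given independent samples $z_1,\dots,z_k$ from $M$, put

$$\hat N(A)=\frac1k\sum_{j=1}^k w_A(z_j).$$

Then $\mathbb E\,w_A(z_j)=\sum_{z\in A}p(z)/p(z)=|A|$. Let $\hat N_{med}(A)$ be the median of $\hat N(A)$ over $n$ independent batches of $k$ samples. Both estimates are nondecreasing in $A$. The quantity $\hat G^{\phi}_S(q)$ of [1] is $\hat N(H^\phi_q)$.

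**Guessing Curves.** Let $\mathcal P$ be the distribution of user passwords, and let $D(A)$ be the fraction of entries of the dataset $D$ that lie in $A$. The two guessing curves are $\lambda_{M,B}=\mathcal P(T_B)$ and $\lambda_{M,B,D}=D(T_B)$. Given a mesh $Q\subseteq(0,1]$, the bounds of [1] are

$$\begin{aligned}
\hat\lambda^{ub1}&=\min\{D(H^{\tt IN}_q): q\in Q,\ B\le \hat N(H^{\tt IN}_q)-\epsilon/q\},\\
\hat\lambda^{lb1}&=\max\{D(H^{\tt EX}_q): q\in Q,\ B\ge \hat N(H^{\tt EX}_q)+\epsilon/q\},\\
\hat\lambda^{ub2}&=\min\{D(H^{\tt IN}_q): q\in Q,\ B\le \delta\,\hat N_{med}(H^{\tt IN}_q)\},
\end{aligned}$$

where $\min\emptyset=1$ and $\max\emptyset=0$. We say that a bound *accepts* $q$ if $q$ meets its constraint.

## 3. Concentration and Bounds on Guessing Numbers

Everything below follows from one inequality.

**Lemma 1.** *Let $X_1,\dots,X_k\ge0$ be independent with means at most $b$. For any $\epsilon\ge0$,*

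$$\Pr\Big[\exists q>0:\ \frac1k\sum_{j=1}^k\min(1,qX_j)\ge qb+\epsilon\Big]\le e^{-2k\epsilon^2}.$$

Intuitively, a deviation at any $q$ makes the same product $\prod_j(1+cX_j)$ large, so one use of Markov's inequality handles every $q$. Appendix A contains the proof.

Taking $q=1$ gives *Hoeffding's inequality*: an average of $k$ iid variables in $[0,1]$ exceeds its mean by $\epsilon$ or more with probability at most $e^{-2k\epsilon^2}$. Replacing $X_j$ by $1-X_j$ gives the same bound for the lower tail.

The guessing number bounds [1, Theorems 1 and 2] follow at once (Appendix C). The main theorem does not use them.

**Theorem 1.** *Let $p(y)=q>0$ and $\epsilon\ge 0$. Each of the inequalities*

$$\hat N(H^{\tt EX}_q)+1-\epsilon/q\ \le\ G(y)\ \le\ \hat N(H^{\tt IN}_q)+\epsilon/q$$

*fails with probability at most $e^{-2k\epsilon^2}$. If $0\le\delta\le\frac12-\epsilon$, then $G(y)\ge\delta\hat N_{med}(H^{\tt EX}_q)+1$ fails with probability at most $e^{-2n\epsilon^2}$.*

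## 4. Bounds on the Fraction of Cracked Passwords

### 4.1. The Main Theorem

**Theorem 2.** *Fix $B>0$ and $\epsilon,\gamma\ge0$, and let $D$ consist of iid samples from $\mathcal P$. For any mesh $Q$,*

$$\begin{aligned}
\Pr[\lambda_{M,B}\le\hat\lambda^{ub1}+\gamma]&\ge1-e^{-2k\epsilon^2}-e^{-2|D|\gamma^2},\\
\Pr[\lambda_{M,B}\ge\hat\lambda^{lb1}-\gamma]&\ge1-e^{-2k\epsilon^2}-e^{-2|D|\gamma^2}.
\end{aligned}$$

*If $0<\delta\le\frac12-\epsilon$, then also*

$$\Pr[\lambda_{M,B}\le\hat\lambda^{ub2}+\gamma]\ge1-e^{-2n\epsilon^2}-e^{-2|D|\gamma^2}.$$

*The probabilities are over the model samples and $D$, and $Q$ may depend on both.*

Theorems 6 and 7 of [1] are these statements for a fixed mesh of size $\ell$, with the first exponential multiplied by $\ell$.¹ Briefly, $\hat\lambda^{ub1}$ can fall below $D(T_B)$ only by accepting a prefix that lies inside $T_B$. Every sample counted for that prefix also counts for $T_B$, so we only need to study $T_B$. The other two bounds are similar. Appendix B contains the proof.

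As an example, the experiments of [1] use $\ell=100$, $\epsilon=0.005$ and $k=206{,}848$. Theorem 2 gives the same guarantee for $\hat\lambda^{ub1}$ and $\hat\lambda^{lb1}$ at a given budget with $k=114{,}745$.

¹ We correct two misprints in [1]. The error $\alpha$ in its Theorems 6 and 7 is printed as a difference, which can be negative. A sum is intended, as in its Corollary 5. The exponent in its Theorem 3 should contain $\epsilon^2$, again as in its Corollary 5.

### 4.2. All Budgets at Once

The general framework [1, Theorem 4] allows arbitrary estimators and covers every budget on a fixed dataset.

**Theorem 3.** *Fix $D$ and $q_1,\dots,q_\ell$. Let $L_i,U_i$ be statistics with $\Pr[L_i>|H^{\tt IN}_{q_i}|]\le\eta$ and $\Pr[U_i<|H^{\tt EX}_{q_i}|]\le\eta'$. Then*

$$\begin{aligned}
\Pr\Big[\forall B\ge0:\ \lambda_{M,B,D}\le\min_{i:\,B\le L_i}D(H^{\tt IN}_{q_i})\Big]&\ge1-\ell\eta,\\
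\Pr\Big[\forall B\ge0:\ \lambda_{M,B,D}\ge\max_{i:\,B\ge U_i}D(H^{\tt EX}_{q_i})\Big]&\ge1-\ell\eta'.
\end{aligned}$$

The three-sentence proof in Appendix C is the argument of [1], phrased with prefixes. There we also derive the concrete forms and show that $\ell$ cannot be reduced in this generality.

### 4.3. Password Composition Policies

An attacker who knows a composition policy deletes the forbidden passwords from the list. Define $G$, $T_B$ and $H^\phi_q$ within the shortened list, and keep sampling from $M$. Our proofs never use that the listed probabilities sum to $1$. They therefore apply unchanged and give the policy bounds of [1].

## 5. Conclusion

At a given budget, the validity of Confident Monte Carlo is decided by how the sample counts one fixed prefix of the attacker's list. Studying that prefix directly shortens the proof and shows that refining the mesh costs no confidence.

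## Appendix A. Complete Proof of Lemma 1

The cases $\epsilon=0$ and $b=0$ are trivial. Otherwise, rescale so that $b=1$. On $\theta>0$ the function $g(\theta)=\theta/(e^\theta-1)$ satisfies

$$g'(\theta)=\frac{e^\theta(1-e^{-\theta}-\theta)}{(e^\theta-1)^2}<0,\qquad g''(\theta)=\frac{e^\theta(e^\theta+1)\,(\theta-2\tanh\frac\theta2)}{(e^\theta-1)^3}>0.$$

Put $c=-\epsilon/g'(4\epsilon)>0$, so that the convex function $f(\theta)=cg(\theta)+\epsilon\theta$ has its minimum at $4\epsilon$.

Suppose the event occurs at $q$, and let $\theta=\ln(1+c/q)$, so that $q\theta=cg(\theta)$. The function $\ln(1+cx)$ is concave and increasing, with values $0$ at $x=0$ and $\theta$ at $x=1/q$. It is therefore at least $\theta\min(1,qx)$ for $x\ge0$, and

$$\frac1k\sum_j\ln(1+cX_j)\ \ge\ \theta(q+\epsilon)\ =\ f(\theta)\ \ge\ f(4\epsilon).$$

Since $\mathbb E\prod_j(1+cX_j)\le(1+c)^k$, Markov's inequality bounds the probability of the event by $\exp\big(k[\ln(1+c)-f(4\epsilon)]\big)$.

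To estimate the exponent, put $t=c/(e^{4\epsilon}-1)$ and $h(u)=\ln(1+t(e^u-1))$ for $u\ge0$. Then $h(0)=0$, $h'(0)=t$ and $h''=h'(1-h')\le\frac14$. By Taylor's theorem,

$$\ln(1+c)=h(4\epsilon)\le4\epsilon t+2\epsilon^2=f(4\epsilon)-2\epsilon^2.\qquad\square$$

## Appendix B. Complete Proof of Theorem 2

Write $T=T_B$, so $|T|\le B$. The number $D(T)$ is an average of $|D|$ iid indicators with mean $\lambda_{M,B}$. By Hoeffding's inequality,

$$\Pr[D(T)<\lambda_{M,B}-\gamma]\le e^{-2|D|\gamma^2},\qquad \Pr[D(T)>\lambda_{M,B}+\gamma]\le e^{-2|D|\gamma^2}.\tag{1}$$

It remains to compare each bound with $D(T)$.

**First Upper Bound.** Suppose $\hat\lambda^{ub1}<D(T)$. Since prefixes are nested, some accepted $q$ has $H=H^{\tt IN}_q\subseteq T$. Then $qw_H\le\min(1,qw_T)$, so

$$\frac1k\sum_j\min\big(1,qw_T(z_j)\big)\ \ge\ q\hat N(H)\ \ge\ qB+\epsilon.\tag{2}$$

As $\mathbb E\,w_T(z_j)\le B$, Lemma 1 shows that such a $q$ exists with probability at most $e^{-2k\epsilon^2}$.

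**Lower Bound.** Suppose $\hat\lambda^{lb1}>D(T)$. Then some accepted $q$ has $H=H^{\tt EX}_q\supsetneq T$. Thus $H$ contains the fixed prefix $T'=T_{B+1}$, and $|T'|>B$. The last password of $T'$ has a fixed probability $r$, and $r>q$. Hence

$$\hat N(T')\ \le\ \hat N(H)\ \le\ B-\epsilon/q\ \le\ |T'|-\epsilon/r.$$

The variables $rw_{T'}(z_j)$ lie in $[0,1]$ and have mean $r|T'|$. By Hoeffding's inequality, this has probability at most $e^{-2k\epsilon^2}$.

**Second Upper Bound.** Suppose $\hat\lambda^{ub2}<D(T)$. Again some accepted $q$ has $H^{\tt IN}_q\subseteq T$, so $\hat N_{med}(T)\ge B/\delta$. At least half of the $n$ batches then have $\hat N(T)\ge B/\delta$. By Markov's inequality, each batch does so with probability at most $\delta\le\frac12-\epsilon$. By Hoeffding's inequality, at least half do so with probability at most $e^{-2n\epsilon^2}$.

None of the three events whose probability we bounded involves $Q$. Adding the error from (1) to each completes the proof. $\square$

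*Remark.* Only (2) uses more than the classical Hoeffding inequality. For a fixed $q$, the summands in (2) lie in $[0,1]$ and have mean at most $qB$. The classical inequality thus bounds the probability of (2) on a fixed mesh of size $\ell$ by $\ell e^{-2k\epsilon^2}$, which is the constant of [1].

## Appendix C. Complete Proofs of the Remaining Bounds

**Proof of Theorem 1.** Let $H$ be $H^{\tt IN}_q$ or $H^{\tt EX}_q$. Hoeffding's inequality for $qw_H\in[0,1]$ gives, for either sign,

$$\Pr\big[\pm(\hat N(H)-|H|)>\epsilon/q\big]\le e^{-2k\epsilon^2}.\tag{3}$$

The median argument of Appendix B, with $T=H$ and $B=|H|$, gives

$$\Pr\big[\delta\hat N_{med}(H)>|H|\big]\le e^{-2n\epsilon^2}.\tag{4}$$

(The event in (4) is empty if $H=\emptyset$ or $\delta=0$.) Now use $|H^{\tt EX}_q|+1\le G(y)\le|H^{\tt IN}_q|$. $\square$

**Proof of Theorem 3.** Except with probability $\ell\eta$, we have $L_i\le|H^{\tt IN}_{q_i}|$ for all $i$, and then $B\le L_i$ implies $T_B\subseteq H^{\tt IN}_{q_i}$. Except with probability $\ell\eta'$, we have $U_i\ge|H^{\tt EX}_{q_i}|$ for all $i$, and then $B\ge U_i$ implies $T_B\supseteq H^{\tt EX}_{q_i}$. Apply $D(\cdot)$ to these inclusions. $\square$

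**Concrete Forms.** Theorem 3 with (3) or (4) gives Theorems 12 and 13 of [1]. Inequality (1) is Theorem 3 of [1], and together with our Theorem 3 it gives Corollary 5 there. For Theorems 14 and 8 of [1], let $Z$ be the set of all listed passwords. For every $B$ we have $D(T_B)\le D(Z)$ and $\mathcal P(T_B)\le\mathcal P(Z)$. Hoeffding's inequality gives $\mathcal P(Z)\le D(Z)+\gamma$ except with probability $e^{-2|D|\gamma^2}$.

**The Factor $\ell$ in Theorem 3 Is Necessary.** Take a model with distinct probabilities $q_1>\dots>q_{\ell+1}$, and let $D$ contain each of its passwords once. Given events $E_1,\dots,E_\ell$, put $L_i=i+\mathbf 1_{E_i}$. The upper bound fails at $B=i+1$ if $E_i$ occurs, and it holds everywhere if no $E_i$ occurs. Its failure event is therefore exactly $\bigcup_iE_i$, which has probability $\ell\eta$ when the $E_i$ are disjoint and each has probability $\eta$.
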